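# Latent Causal Graphs Made Identifiable by Sharing of Mechanisms, Even When the Latent Variables Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Representation Learning (CRL) from grouped observations usually proceeds in two steps: the latent variables are identified, and the causal graph is then read off from them. The first step needs rank or sparsity conditions on the very graph being sought. Here, we ask whether the graph can be identified without that step, in the pairwise model of Morioka and Hyvärinen (2024). We show that it can. If the potential shared by the edges is analytic and has order at least four, then the inter-group edges and their potentials are identifiable for *every* directed graph. This holds for groups of any size, including cases where not one latent variable is identifiable. More generally, order $q+2$ suffices when $q$ different potentials join a variable to a group, and this threshold is sharp for every $q$. In the same setting, we give a necessary and sufficient condition for the identifiability of each variable. We also identify the weights and directions of the edges under conditions on the potential alone.

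## 1 Introduction

CRL seeks two things from low-level data: a set of latent variables, and the causal relations among them. Neither is determined by the data without assumptions. One assumption that is often natural is that the observations come in known groups, such as sensors or time points, each mixing only its own latent variables. Morioka and Hyvärinen (2024), hereafter MH, showed that this gives identifiability from a single distribution when the groups interact through a pairwise potential.

Their theory treats the variables as a prerequisite for the graph. To identify the variables, it requires a matrix of inter-group weights to have full row rank. This excludes, for example, two causes whose only inter-group relation is a common effect. Some condition on the graph is unavoidable at this step. If a hundred variables act on the other groups through four summary statistics, they can be mixed freely along the level sets of those statistics. It would seem that the individual edges must then be lost too.

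Here, we show that they are not. The reason is a feature of the MH model which looks like a mere convenience: *all edges use the same potential*. This forces the summary statistics to be singular where the variables of a group take a common value. No change of coordinates can remove the singularity, and its third-order structure determines every edge. The complexity required of the potentials depends on the number of distinct mechanisms, and not on the number of variables.

## 2 Related Works

The closest work is MH. Their Theorem 1 identifies the variables under the rank condition above. Their Theorem 3 treats the graph under additional connectivity conditions on co-parents and co-children. Sun et al. (2025) allow nonparametric mechanisms, but require the latent variables of each modality to act on the other modalities with full column rank, together with a sparsity condition. Benhamza et al. (2026) adapt the sparsity approach to partially shared variables. All of these obtain the graph through the variables.

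With interventions or multiple environments, latent graphs can be identified without full recovery of the variables (Jiang and Aragam, 2023; Ng et al., 2026). The latter work uses sufficient changes of derivatives up to third order. We have only one distribution, and the dependence between groups may have fixed rank as the groups grow.

In technique, the nearest work is Montagna (2025). It recovers a graph over *observed* variables from two auxiliary environments, by diagonalizing Hessians at one critical point. We also determine a Jacobian only at critical points. Ours are degenerate, are produced by sharing, and fill a whole curve, which is what recovers entire potentials.

We use the classical uniqueness of diagonal third-order tensors (Jennrich, in Harshman, 1970; Kruskal, 1977), Rado's transversal theorem, and the path method of Moser (1965). The uniqueness of writing a hypersurface as a sum of curves goes back to Lie and Wirtinger (see Little, 1983). That theory concerns immersions, whereas our sums may have fibers of any dimension.

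## 3 Model Definition

**Observation Model.** The index set $V$ of the latent variables is divided into $M\ge2$ groups $V^m$. Every variable ranges over the same open interval $I$. We observe $x^m=f^m(s^m)$, where $f^m$ is an unknown $C^1$ diffeomorphism from $I^{V^m}$ onto an observation manifold $\mathcal X^m$.

**Causally Structured Latent Variables.** The latent density is

$$p(s)\propto\exp\Big(\sum_m\bar\phi^m(s^m)+\Phi(s)\Big),\qquad \Phi(s)=\sum_{\{a,b\}}\phi_{ab}(s_a,s_b).\tag{1}$$

The last sum is over unordered pairs in different groups, with the convention $\phi_{ba}(y,x)=\phi_{ab}(x,y)$. The functions $\bar\phi^m$ are arbitrary, and the potentials $\phi_{ab}$ are real analytic.

Terms in one variable can be moved into $\bar\phi^m$, so the content of a potential is its *kernel* $\kappa_{ab}=\partial_x\partial_y\phi_{ab}$. We say that $a$ and $b$ are *neighbors*, or form an *edge*, if $\kappa_{ab}\not\equiv0$. A variable without neighbors is *isolated*.

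The model of MH is the *single-potential* case

$$\phi_{ab}(x,y)=\lambda_{ab}\,\phi(x,y)+\lambda_{ba}\,\phi(y,x),\tag{2}$$

where $L=(\lambda_{ab})$ is the weighted adjacency matrix and $\lambda_{ab}\neq0$ means $a\to b$. The graph is *directed* if $\lambda_{ab}\lambda_{ba}=0$ for all pairs; longer cycles are allowed. It is *one-way* if, in addition, no variable has both a parent and a child in the same other group.

**Order and Sharing.** The *order* of a kernel $\kappa$, or of its potential, is the dimension of $\operatorname{span}\{\kappa(x,\cdot):x\in I\}$, possibly infinite. It is the least $N$ such that the potential equals $\sum_{n=1}^N\eta_n(x)T_n(y)$ up to terms in one variable. This is the exponential-family order used by MH, and it is unchanged when the arguments are swapped.

Let $b\notin V^m$. Two neighbors $a,a'\in V^m$ of $b$ have the same *type* if $\kappa_{ab}$ and $\kappa_{a'b}$ are proportional. We write $q(b,m)$ for the number of types. Under Eq. 2, $q(b,m)\le2$ for directed graphs and $q(b,m)\le1$ for one-way graphs.

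**Alternative Descriptions.** An *alternative description* of the data consists of:

- $C^1$ maps $v^m:I^{V^m}\to\prod_{i\in V^m}J_i$ with everywhere invertible Jacobians, where the $J_i$ are open intervals;
- an interaction $\tilde\Phi$ as in Eq. 1, with arbitrary analytic potentials on the rectangles $J_i\times J_j$.

They must satisfy, for some functions $r^m$ and almost every $s$,

$$\Phi(s)=\tilde\Phi\big(v^1(s^1),\dots,v^M(s^M)\big)+\sum_m r^m(s^m).\tag{3}$$

Any second model with the same distribution on $\prod_m\mathcal X^m$ gives such a description, with $v^m=(\tilde f^m)^{-1}\circ f^m$, because the log-determinant of a group-wise map is a sum over groups. We impose no sharing, order or sparsity on the alternative.

**Illustrative Example 1: A Bottleneck.** Take two groups of $d$ variables, with an edge of weight $\alpha_a\beta_b\ne0$ from each $a$ in the first group to each $b$ in the second. Let

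$$\phi(x,y)=xy+x^2y^2+x^3y^3+x^4y^5.\tag{4}$$

However large $d$ is, the first group acts on the second only through the four numbers $\sum_a\alpha_as_a^n$, $n=1,\dots,4$.

**Illustrative Example 2: Low-Rank Dynamics.** Let the groups be time points, with edges running forward in time. The graph is then one-way. Its transition matrices may be dense and singular.

## 4 Identifiability of Causal Mechanisms

Our main result is the following Theorem, proven in Supplementary Material A.

**Theorem 1.** *Assume the model of Eq. 1, and:*

**A1** *(Sharing) Every non-isolated variable $a\in V^m$ has a neighbor $b$ such that all edges between $b$ and $V^m$ have order at least $q(b,m)+2$.*

*Then, for every alternative description, there are a permutation $\sigma$ of $V$ preserving each group and $C^1$ maps $k_a:I\to J_{\sigma(a)}$ with nowhere vanishing derivatives, such that*

$$\kappa_{ab}(x,y)=\tilde\kappa_{\sigma(a)\sigma(b)}\big(k_a(x),k_b(y)\big)\,k_a'(x)\,k_b'(y)\tag{5}$$

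*for all $a,b$ in different groups and all $x,y\in I$. In particular, $\sigma$ is an isomorphism of the two undirected inter-group graphs.*

Eq. 5 is exactly the relation that would hold if every variable had been recovered, as $v_{\sigma(a)}=k_a(s_a)$. The Theorem says that it holds even when $v$ mixes the variables.

In the single-potential model, A1 holds for **every directed graph if $\phi$ has order at least four**, and for every one-way graph if $\phi$ has order at least three. The weights need not be generic, and may all be equal.

The idea is seen for one variable $b$ whose parents act through the statistics $\sum_a\lambda_{ab}s_a^n$, $n=1,2,3$. Up to constants, their span contains $\sum_a\lambda_{ab}(s_a-t)^3$ for every $t$. This function must also be additive in the alternative coordinates. A sum of cubes of independent linear forms determines those forms up to scale and order. Hence the Jacobian of $v$ is a scaled permutation at $(t,\dots,t)$.

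We learn this only on the diagonal of each group. But each variable runs through its entire range along that diagonal, and different groups can be moved independently. A pairwise interaction is therefore determined by its cross-derivatives there.

## 5 Identifiability of Representation Learning

We next determine which variables are identifiable. For $a\in V^m$ and $x\in I$, let $\ell_a(x)$ be the function $(b,y)\mapsto\kappa_{ab}(x,y)$ on $(V\setminus V^m)\times I$. For $S\subseteq V^m$, put

$$\rho(S)=\dim\operatorname{span}\{\ell_a(x):a\in S,\ x\in I\}.$$

This counts the linearly independent statistics through which $S$ interacts with the other groups. Call $S$ *deficient* if $\rho(S)<|S|$. The following Theorem is proven in Supplementary Material B.

**Theorem 2.** *Assume the same as in Theorem 1, and let $a\in V^m$ with $|V^m|\ge2$.*

1. *If $a$ belongs to no inclusion-minimal deficient set, then every alternative description satisfies $v_{\sigma(a)}(s^m)=k_a(s_a)$ for all $s^m$.*
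2. *Otherwise, there is a model with the same $\Phi$ and the same observed distribution in which no latent variable is a function of $s_a$ alone.*

Consider the single-potential model with $\phi=\sum_{n=1}^N\eta_n(x)T_n(y)$ of order $N$. Let $L_{S\cdot}$ and $L_{\cdot S}$ collect the weights out of and into $S$. If either matrix is zero, or if the $2N$ functions $\eta_n',T_n'$ are linearly independent, then

$$\rho(S)=N\,(\operatorname{rank}L_{S\cdot}+\operatorname{rank}L_{\cdot S}).\tag{6}$$

The rank condition of MH forces the bracket to be at least $|S|$. The exact requirement for identifying a whole group is that it be at least $|S|/N$ for all $S$.

For instance, suppose that the only neighbor of a group is one common child, and that $N\ge3$. Then all $d$ parents are identifiable if $d\le N$, and none is if $d>N$. The variability assumption of Hyvärinen et al. (2019), with the child as auxiliary variable, would need $2d\le N$. At the other extreme, if all edges have infinite order, then every non-isolated variable is identifiable, with no sharing at all.

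## 6 Identifiability of Causal Discovery

Finally, we pass from the potentials to the matrix $L$. For two kernels, write $\kappa_1\prec\kappa_2$ if

$$\kappa_1(x,y)=\kappa_2(g(x),h(y))\,g'(x)\,h'(y)$$

on the whole domain of $\kappa_1$, for some $C^1$ maps $g,h$ with nowhere vanishing derivatives. Let $\kappa=\partial_x\partial_y\phi$ and $\kappa^{\mathsf T}(x,y)=\kappa(y,x)$. The following Theorem is proven in Supplementary Material C.

**Theorem 3.** *Let two directed single-potential models, with parameters $(L,\phi)$ and $(\tilde L,\tilde\phi)$, give the same observed distribution. Assume $L\neq0$, and:*

**B1** *(Order) $\phi$ has order at least four, or at least three if both graphs are one-way.*

**B2** *(No reversal) There is no constant $c$ with $\kappa\prec c\,\kappa^{\mathsf T}$.*

**B3** *(No rescaling) $\kappa\prec c\,\kappa$ holds only for $c=1$.*

*Then, after permuting the variables within groups, $\tilde L=cL$ or $\tilde L=cL^{\mathsf T}$ for a single constant $c\ne0$.*

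No rank or connectivity condition appears. The scale and the transposition are global, rather than separate for each pair of groups. Both are unavoidable, since they can be absorbed into $\phi$.

The potential in Eq. 4 satisfies B1–B3 (Supplementary Material C). In Illustrative Example 1, $\rho(S)=4$ for every nonempty $S$, so the minimal deficient sets are the five-element subsets of a group. Thus for $d\ge5$, **no variable in either group is identifiable, while the whole weighted graph is**, up to the ambiguities above.

## 7 Counterexamples

Assumption A1 cannot be lowered by one, as the following Proposition shows. Both results of this section are proven in Supplementary Material D.

**Proposition 1.** *For every $q\ge1$, there are two models with the same observed distribution and the following properties. One variable is joined to a group by edges of $q$ types, all of order $q+1$. Eq. 5 fails for every choice of $\sigma$ and $k_a$. No set is deficient, yet the variables are not all identifiable. For $q=1,2$ the models are directed and single-potential, and for $q=1$ they are one-way.*

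So the orders four and three in Section 4 are both optimal. Without sharing, no fixed order protects even the presence of an edge.

**Proposition 2.** *For every $N\ge1$, there are two models with the same observed distribution, all of whose edges have order $N$, but whose numbers of edges differ.*

## 8 Discussion

Theorem 1 and part 1 of Theorem 2 also apply to G-CaRL, the contrastive estimator of MH. At its population optimum, the regression function equals the log-ratio of the joint density to the product of the group marginals. This is Eq. 3 with $v^m=h^m\circ f^m$, where $h^m$ is the encoder. If the encoders are diffeomorphisms onto their images and the fitted potential is analytic, then under A1 the fitted edges and potentials are correct even when the features are entangled.

Our results have limits. They use analytic potentials, a known grouping and a common range for the variables, and they concern only inter-group relations. They do not replace the results of MH for potentials of low order or finite smoothness. The threshold $q+2$ is sharp for the potentials and the variables; we do not claim it is sharp for the set of edges alone. Finally, the results concern the population distribution. The diagonal has probability zero and is reached by continuity, so estimation may be difficult in large groups.

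## 9 Conclusion

In grouped CRL with shared mechanisms, the graph can be identified without the variables. A potential of order four determines the inter-group edges and their potentials for every directed graph. Rank conditions matter only for recovering the variables, and Theorem 2 gives their exact form.

# Supplementary Materials

## A Proof of Theorem 1

**Preliminaries.** The function $G=\Phi-\tilde\Phi\circ v$ is $C^1$. By Eq. 3,

$$G(s)=\sum_mG(s^m,z^{-m})-(M-1)G(z)$$

for almost every $(s,z)$, where $z^{-m}$ denotes the groups of $z$ other than $m$. By continuity this holds everywhere. Fixing $z$, we may assume that Eq. 3 holds everywhere with $C^1$ functions $r^m$.

Fix a group $m$. We write $s$ for $s^m$, $v$ for $v^m$, and $A(s)$ for the Jacobian of $v$. For $K\subseteq V^m$, let $\mathbb R^K$ be the corresponding coordinate subspace, and let $e_a$ be the unit vectors. Let $\Delta^m$ be the convex set of points whose non-isolated coordinates are all equal.

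A *probe* is a finite combination $\mu=\sum_n\mu_n\delta_{(b_n,y_n)}$ of point evaluations on $(V\setminus V^m)\times I$. Every linear functional on a finite-dimensional space of functions is a combination of point evaluations, and so is given by a probe. To a probe we attach

$$w(s)=\sum_n\mu_n\,\partial_{b_n}\Phi(s,y_n\mathbf 1),$$

where $y_n\mathbf 1$ sets all variables outside group $m$ to $y_n$.

Differentiate Eq. 3 with respect to $s_{b_n}$ and fix the other groups. Since $\Phi$ and $\tilde\Phi$ are both pairwise, we obtain

$$w(s)=\sum_aw_a(s_a)=\sum_i\tilde w_i(v_i(s)),\qquad w_a'(x)=\mu(\ell_a(x)),\tag{7}$$

with $w_a$ analytic on $I$ and $\tilde w_i$ analytic on $J_i$.

**Constructing Critical Points.** Let $b$ be as in A1, and $q=q(b,m)$. Divide $V^m$ into the types $P_1,\dots,P_q$ and the set $Z$ of non-neighbors of $b$. For $a\in P_l$, write $\kappa_{ab}=c_a\gamma_l$ with $c_a\ne0$. For $t\in I^q$, let

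$$Y_j=\operatorname{span}\{\gamma_1(t_1,\cdot),\dots,\gamma_q(t_q,\cdot),\ \partial_x\gamma_j(t_j,\cdot)\}.$$

Apply Lemma 1 below with $n=q+2$, taking either $n_j=3$ or $n_j=n_l=2$, and all other multiplicities equal to one. It gives a dense open set of $t$ such that, for every $j$, none of the functions

$$\partial_x^2\gamma_j(t_j,\cdot),\qquad \partial_x\gamma_l(t_l,\cdot)\quad(l\ne j)$$

lies in $Y_j$. For each $j$, some probe supported on $\{b\}\times I$ therefore vanishes on $Y_j$ and on none of these finitely many functions.

Let $s^0$ have coordinates $t_l$ on each $P_l$ and arbitrary coordinates on $Z$. By Eq. 7, the function $w$ of the $j$-th probe satisfies, at $s^0$:

- $w_a'=0$ for all $a$;
- $w_a''=0$ exactly for $a\in P_j\cup Z$;
- $w_a'''\neq0$ on $P_j$, and $w_a'''=0$ on $Z$.

**The Jacobian at These Points.** Put $A=A(s^0)$. Lemma 2 below gives sets $K_j$ with $A\,\mathbb R^{P_j\cup Z}=\mathbb R^{K_j}$. For each $a\in P_j$, it also gives a row $i\in K_j$ of $A$ whose restriction to the columns $P_j\cup Z$ is a nonzero multiple of $e_a$.

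Let $l\ne j$. Intersecting the subspaces gives $A\,\mathbb R^Z=\mathbb R^{K_j\cap K_l}$. Row $i$ vanishes on $Z$, so $i\notin K_j\cap K_l$, and hence $i\notin K_l$. Row $i$ therefore vanishes on $P_l$ as well. We conclude that *some row of $A(s^0)$ is a nonzero multiple of $e_a$*.

**The Jacobian on the Diagonal.** This property is closed among invertible matrices, and the closure of the admissible points $s^0$ contains $\Delta^m$. By A1, it thus holds throughout $\Delta^m$ for every non-isolated $a$.

The row is unique by invertibility. The subsets of $\Delta^m$ on which it has a given index are closed and disjoint, so by connectedness the index is a constant $\sigma(a)$. Distinct variables give distinct rows. Extend $\sigma$ to a permutation of $V^m$, and relabel the alternative so that $\sigma$ is the identity.

For non-isolated $a$, put $k_a(t)=v_a(t,\dots,t)$. On $\Delta^m$, the only nonzero partial derivative of $v_a$ is $\partial_av_a$. Hence

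$$v_a(s)=k_a(s_a),\qquad \nabla v_a(s)=k_a'(s_a)\,e_a\neq0\qquad(s\in\Delta^m).\tag{8}$$

So $A$ is block triangular on $\Delta^m$, and its block on the isolated variables is invertible. Those variables move freely within $\Delta^m$. It follows that $v_a(\Delta^m)$ contains an open interval for *every* $a$.

**Recovering the Kernels.** Take two groups $m\ne m'$, with Jacobians $A$ and $A'$. Differentiating Eq. 3 once in each group gives

$$\big(\kappa_{ab}(s_a,s_b)\big)_{a,b}=A^{\mathsf T}\,\big(\tilde\kappa_{ij}(v_i,v_j)\big)_{i,j}\,A'.\tag{9}$$

This determines the middle matrix uniquely. On $\Delta^m\times\Delta^{m'}$, Eq. 8 shows that the solution has entries $\kappa_{ab}(s_a,s_b)/(k_a'(s_a)k_b'(s_b))$ for non-isolated $a,b$, and zero elsewhere.

The pair $(s_a,s_b)$ ranges over all of $I\times I$, which proves Eq. 5 for non-isolated variables. If $a$ or $b$ is isolated, $\tilde\kappa_{ab}$ vanishes on an open rectangle, and hence everywhere by analyticity. Eq. 5 then holds with any choice of the remaining maps $k_a$. By analyticity again, Eq. 5 shows that $\kappa_{ab}\equiv0$ if and only if $\tilde\kappa_{ab}\equiv0$. ∎

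**Lemma 1.** *Let $\gamma_1,\dots,\gamma_q$ be analytic kernels of order at least $n=n_1+\dots+n_q$. For $t$ in a dense open subset of $I^q$, the $n$ functions $\partial_x^r\gamma_l(t_l,\cdot)$, $0\le r<n_l$, are linearly independent.*

*Proof.* We choose $t_1,\dots,t_q$ in turn. At step $l$, let $Y$ be the span of the functions already chosen, so that $\dim Y\le n-n_l$. There are points $x_1,\dots,x_{n_l}$ such that the functions $\gamma_l(x_i,\cdot)$ are independent modulo $Y$. Take combinations of point evaluations $\mu_i$ which vanish on $Y$ and are dual to these functions.

The analytic functions $x\mapsto\mu_i(\gamma_l(x,\cdot))$ are linearly independent. The Wronskian of independent analytic functions is not identically zero (Bôcher, 1900). At a point $t_l$ where it is nonzero, the $n_l$ new functions are independent modulo $Y$.

This gives one suitable $t$. Independence there is certified by an $n\times n$ determinant of point evaluations. That determinant is analytic in $t$, so it is nonzero on a dense open set. ∎

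**Lemma 2.** *Let $w$ be as in Eq. 7, with $\nabla w(s^0)=0$, and put $A=A(s^0)$. Let $K=\{a:w_a''(s_a^0)=0\}$ and $P=\{a\in K:w_a'''(s_a^0)\ne0\}$. Then $A\,\mathbb R^K=\mathbb R^{\tilde K}$ for some set $\tilde K$. For every $a\in P$, some row $i\in\tilde K$ of $A$, restricted to $K$, is a nonzero multiple of $e_a$.*

*Proof.* Let $y^0=v(s^0)$ and $\tilde w(y)=\sum_i\tilde w_i(y_i)$. Since $A$ is invertible, $\nabla\tilde w(y^0)=0$. We have $v(s^0+\epsilon\xi)=y^0+\epsilon A\xi+o(\epsilon)$. Comparing terms of order $\epsilon^2$ in Eq. 7 gives $H=A^{\mathsf T}\tilde HA$ for the two Hessians, both of which are diagonal. Their null spaces correspond under $A$. This is the first claim, with $\tilde K=\{i:\tilde w_i''(y_i^0)=0\}$.

Now let $\xi\in\mathbb R^K$ and $s=s^0+\epsilon\xi$. Then $\nabla w(s)=O(\epsilon^2)$, and so $\nabla\tilde w(v(s))=O(\epsilon^2)$. For $i\notin\tilde K$, this forces $v_i(s)-y_i^0=O(\epsilon^2)$, so the term $\tilde w_i$ changes only by $O(\epsilon^4)$. Comparing terms of order $\epsilon^3$ gives

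$$\sum_{a\in P}w_a'''(s_a^0)\,\xi_a^3=\sum_{i\in\tilde P}\tilde w_i'''(y_i^0)\,(A\xi)_i^3\qquad(\xi\in\mathbb R^K),$$

where $\tilde P\subseteq\tilde K$ indexes the nonzero coefficients.

On each side, the linear forms are independent on $\mathbb R^K$. On each side, their span is the span of the second derivatives of the cubic. They are therefore two bases of the same space. The Hessian determinant of the cubic in the variables $(\xi_a)_{a\in P}$ is thus a nonzero multiple both of $\prod_{a\in P}\xi_a$ and of $\prod_{i\in\tilde P}(A\xi)_i$. Unique factorization of polynomials gives the second claim. ∎

## B Proof of Theorem 2

We keep the notation of Supplementary Material A, with $\sigma$ the identity.

**Generic Ranks.** We use the theorem of Rado (1942), in the form due to Perfect (1969). Let $(E_c)_{c\in S}$ be finitely many nonempty sets of vectors. The largest rank of a family containing one vector from each $E_c$ is

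$$\min_{S'\subseteq S}\Big(\dim\operatorname{span}\bigcup_{c\in S'}E_c+|S\setminus S'|\Big).$$

Hence the largest rank of $(\ell_c(s_c))_{c\in S}$, over all $s$, is

$$r(S)=\min_{S'\subseteq S}\big(\rho(S')+|S\setminus S'|\big).\tag{10}$$

By analyticity of minors, this rank is attained on a dense open set. Fix $s^*$ attaining it for all $S$, and write $\ell_c^*=\ell_c(s_c^*)$. By Eq. 10, the minimal dependent subfamilies of $(\ell_c^*)$ are indexed exactly by the minimal deficient sets. Let $R$ be the union of these sets, and $B=V^m\setminus R$.

**Variables in $R$.** Let $a$ belong to a minimal deficient set $S$. Near $s^*$, the vectors $\ell_c(s_c)$, $c\in S\setminus\{a\}$, are independent, while $r(S)=|S|-1$. Cramer's rule gives a smooth vector field $X$ near $s^*$ with

$$X_a=1,\qquad \sum_cX_c(s)\,\ell_c(s_c)=0.$$

Multiply $X$ by a nonnegative bump function which is positive at $s^*$ and supported in a small ball. Let $u$ be its time-one flow. This is a diffeomorphism of $I^{V^m}$, equal to the identity outside the ball, with $u_a(s^*)>s_a^*$.

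The flow preserves $\partial_b\Phi(\cdot,z)$ for every $b\notin V^m$ and every value $z$ of the other groups. So $\Phi(u(s),z)-\Phi(s,z)$ depends only on $s$. The variables $u(s)$ therefore follow Eq. 1 with the same $\Phi$ and a new $\bar\phi^m$. With the mixing $f^m\circ u^{-1}$, they give the same observations.

Suppose $u_i(s)=k(s_a)$ for some $i$. Outside the ball this reads $s_i=k(s_a)$, so $i=a$. Since $|V^m|\ge2$, every value of $s_a$ occurs outside the ball, so $k$ is the identity. This contradicts $u_a(s^*)>s_a^*$, and proves part 2.

**Eliminating $R$.** Let $S'$ attain the minimum in Eq. 10 for $R$. If $c\in R\setminus S'$, then $r(R\setminus\{c\})\le r(R)-1$. This is impossible, because $\ell_c^*$ lies in the span of the other vectors indexed by $R$. Hence $r(R)=\rho(R)$. In other words, the vectors $\ell_c^*$, $c\in R$, span all the $\ell_c(x)$ with $c\in R$ and $x\in I$.

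The vectors $\ell_a^*$, $a\in B$, occur in no linear relation, so they are independent modulo that span. Choose probes $\mu^j$, $j\in B$, vanishing on that span and with $\mu^j(\ell_a^*)=\delta_{aj}$. Their functions $w^j$ depend only on $s_B$. The analytic function

$$D(s_B)=\det\big((w_a^j)'(s_a)\big)_{j,a\in B}$$

is not identically zero.

On $\Delta^m$, we solve $\nabla w^j=A^{\mathsf T}\nabla\tilde w^j$ using Eq. 8. This gives $(\tilde w_c^j)'(k_c(x))\,k_c'(x)=(w_c^j)'(x)$ for non-isolated $c$, and $(\tilde w_c^j)'=0$ on $v_c(\Delta^m)$ for isolated $c$. For $c\in R$, the function $\tilde w_c^j$ is thus constant on an interval, and hence everywhere. For $a\in B$, the difference $\tilde w_a^j\circ k_a-w_a^j$ is constant.

**Leaving the Diagonal.** Call a point *good* if Eq. 8 holds there for all $a\in B$. The good points form a relatively closed set containing $\Delta^m$.

Let $s^0$ be good. Near $s^0$, the functions $u_a=k_a^{-1}(v_a(s))$, $a\in B$, are defined and satisfy $u_a=s_a+o(|s-s^0|)$. By Eq. 7 and the previous step, $\sum_{a\in B}[w_a^j(u_a)-w_a^j(s_a)]$ is constant, and it vanishes at $s^0$. Therefore

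$$\sum_{a\in B}(u_a-s_a)\int_0^1(w_a^j)'\big(s_a+\theta_a(u_a-s_a)\big)\,d\theta_a=0\qquad(j\in B).$$

This is a linear system in the differences $u_a-s_a$. By multilinearity in the columns, its determinant is

$$\int_{[0,1]^B}D\Big(\big(s_a+\theta_a(u_a-s_a)\big)_{a\in B}\Big)\,d\theta.$$

Let $Q$ be the first nonzero homogeneous term of the Taylor series of $D$ at $s_B^0$, of degree $n\ge0$. For $s=s^0+\epsilon\xi$, the determinant is $\epsilon^n(Q(\xi_B)+o(1))$, uniformly for bounded $\xi$.

Suppose $Q(\xi_B)\ne0$. Then the determinant is nonzero at $s^0+\epsilon\xi'$ for all $\xi'$ near $\xi$ and all small $\epsilon>0$. On this open set $u_a=s_a$ for all $a\in B$, so all its points are good.

Now suppose that some point is not good. Since $I^{V^m}$ is connected, the good set has a boundary point in it. A non-good point $z$ close enough to that boundary point has a nearest good point $s^0$. The open half-space $\langle\xi,z-s^0\rangle>0$ contains some $\xi$ with $Q(\xi_B)\neq0$. For small $\epsilon$, the point $s^0+\epsilon\xi$ is good and is closer to $z$, a contradiction. So every point is good, which proves part 1. ∎

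**Derivation of Eq. 6.** Under Eq. 2,

$$\ell_a(x)=\sum_n\eta_n'(x)\,L_{a\cdot}\otimes T_n'+\sum_nT_n'(x)\,L_{\cdot a}\otimes\eta_n'.$$

Under either stated condition, the span over $x$ is the span of the vectors $L_{a\cdot}\otimes T_n'$ and $L_{\cdot a}\otimes\eta_n'$. As $a$ ranges over $S$, the two families span independent subspaces, of dimensions $N\operatorname{rank}L_{S\cdot}$ and $N\operatorname{rank}L_{\cdot S}$.

## C Proof of Theorem 3

The relation $\prec$ is transitive. It is preserved when both sides are transposed or multiplied by the same constant.

By B1, Theorem 1 applies to the first model. Eq. 5 at any edge shows that the order of $\tilde\kappa$ is at least that of $\kappa$. So Theorem 1 also applies with the two models exchanged. At one edge of the second model, it gives $\tilde\kappa\prec c_0\kappa$ or $\tilde\kappa\prec c_0\kappa^{\mathsf T}$, with $c_0\ne0$. Transposing $\tilde L$ and swapping the arguments of $\tilde\phi$ leaves that model unchanged, so we may assume $\tilde\kappa\prec c_0\kappa$.

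Return to the first application of Theorem 1, relabeled so that $\sigma$ is the identity. The two models have the same edges. Let $a\to b$ in the first. If $b\to a$ in the second, then

$$\lambda_{ab}\kappa\prec\tilde\lambda_{ba}\tilde\kappa^{\mathsf T}\prec c_0\tilde\lambda_{ba}\kappa^{\mathsf T},$$

contrary to B2. Hence $a\to b$ in both, and $\lambda_{ab}\kappa\prec c_0\tilde\lambda_{ab}\kappa$. By B3, $\tilde\lambda_{ab}=\lambda_{ab}/c_0$. ∎

**The Potential in Eq. 4.** Its order is four. Let $E=\operatorname{span}(1,x,x^2,x^3,x^4)$ and $F=\operatorname{span}(1,y,y^2,y^3,y^5)$.

If $\kappa\prec c\kappa$, then $\phi(x,y)=c\,\phi(g(x),h(y))$ up to terms in one variable. Hence $\operatorname{span}(1,g,\dots,g^4)=E$ and $\operatorname{span}(1,h,h^2,h^3,h^5)=F$. So $g$ and $h$ are polynomials, and by their degrees they are affine. Since $h^5$ has no $y^4$ term, $h=\beta y$. The coefficient of $y^2$ then gives $g=\alpha x$. Finally, $c\alpha\beta=c\alpha^2\beta^2=1$, so $c=1$. This proves B3.

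If $\kappa\prec c\kappa^{\mathsf T}$, then $\operatorname{span}(1,h,\dots,h^4)=F$. Again $h$ is affine, so $F$ contains no polynomial of degree five, which is false. This proves B2.

**Why B3 Is Needed.** Let $I=\mathbb R$ and $\phi=xy+x^3y^3+x^5y^7$. Take three groups of two variables, joined in a cycle by invertible weight matrices with positive entries. Replacing one variable by its negative changes the signs of just the weights at that variable. This example also meets the hypotheses of Theorem 3 of MH. Its conclusion, read as in its proof with one scalar for each pair of groups, therefore needs a condition of this kind too.

## D Proofs of Propositions 1 and 2

In both constructions $I=\mathbb R$, and the second group is a single variable $b$, left untransformed. The interaction grows at most quadratically, so $\bar\phi^m=-|s^m|^4$ gives a density. It suffices to find a diffeomorphism $v$ of the first group with $\tilde\Phi(v(s),y)=\Phi(s,y)$. Its log-determinant is absorbed into the intra-group term, and its inverse into the mixing.

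**Proof of Proposition 1.** Let the first group be $\{0,\dots,q\}$. Put $g(x)=1+(1+e^{-x})^{-1}$, which has range $(1,2)$ and positive derivative. Let $g_0=g$ and $g_j=4^{j-1}g$ for $j\ge1$. For $\tau\in(0,1)$, define

$$\kappa_{jb}(x,y)=\lambda_j\big(g_j(x)-2g(y)\big)^q,\qquad(\lambda_0,\dots,\lambda_q)=(\tau,1-\tau,1,\dots,1).$$

There are $q$ types, each of order $q+1$. Every nonempty subset of the first group has $\rho=q+1$, and $\rho(\{b\})\ge1$, so no set is deficient.

Let $\kappa=(g(x)-2g(y))^q$. For $q=1$, the model is Eq. 2 with graph $0\to b\leftarrow1$. For $q=2$, we have $\kappa_{2b}=4\kappa^{\mathsf T}$, which adds the edge $b\to2$.

Integrating the kernels gives

$$\Phi_\tau(s,y)=\sum_j\lambda_j\int_0^{s_j}P_y(g_j(x))\,dx,\qquad P_y(z)=\int_0^y(z-2g(y'))^q\,dy',$$

where $P_y$ is a polynomial of degree at most $q$. For $s_0\neq s_1$, the nodes $z_j=g_j(s_j)$ are distinct. Let $\Lambda_j$ be their Lagrange basis polynomials, and consider

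$$\frac{ds_j}{d\tau}=-\frac1{\lambda_j}\int_{s_1}^{s_0}\Lambda_j(g(x))\,dx.\tag{11}$$

Substitute $x=s_1+\theta(s_0-s_1)$. The only denominator which can be small is $z_0-z_1$. It occurs only in the factor $(g(x)-z_1)/(z_0-z_1)$ and in one minus that factor. These lie in $[0,1]$, and extend smoothly to $s_0=s_1$ because $g'>0$.

So the vector field is smooth on $\mathbb R^{q+1}$, and is bounded by $C|s_0-s_1|$ for $\tau$ in a compact subinterval of $(0,1)$. Its flow from any $\tau$ to any $\tilde\tau$ is therefore a global diffeomorphism $v$. Along the flow, Lagrange interpolation gives

$$\frac d{d\tau}\Phi_\tau(s,y)=\int_{s_1}^{s_0}\Big[P_y(g(x))-\sum_jP_y(z_j)\Lambda_j(g(x))\Big]dx=0.$$

The derivative also vanishes when $s_0=s_1$. Hence $\Phi_{\tilde\tau}(v(s),y)=\Phi_\tau(s,y)$.

Take $\tilde\tau\notin\{\tau,1-\tau\}$, and suppose that Eq. 5 holds. For each $x$, the functions $\kappa_{0b}(x,\cdot)$ and $\kappa_{1b}(x,\cdot)$ are proportional. Two functions of the form $(z-2g(k_b(\cdot)))^q$ are proportional only if their values of $z$ agree. So

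$$g_{\sigma(0)}(k_0(x))=g_{\sigma(1)}(k_1(x)).$$

Only $g_0$ and $g_1$ have overlapping ranges, so $\{\sigma(0),\sigma(1)\}=\{0,1\}$ and $k_0=k_1$. Dividing the two instances of Eq. 5 gives $\lambda_0/\lambda_1=\tilde\lambda_{\sigma(0)}/\tilde\lambda_{\sigma(1)}$. This means $\tilde\tau\in\{\tau,1-\tau\}$, a contradiction.

Finally, if $v$ were variable-wise up to a permutation, Eq. 9 would give Eq. 5. So the variables are not all identifiable. ∎

**Proof of Proposition 2.** Let the first group be $\{0,\dots,N\}$, and $\gamma(x)=(\sin x,\dots,\sin Nx)$. Put $\eta_0=\gamma$ and $\eta_j(x)=xe_j+\epsilon\gamma(x)$ for $j\ge1$, with $\epsilon>0$. Each potential $\phi_{jb}(x,y)=\eta_j(x)^{\mathsf T}\gamma(y)$ has order $N$.

For small $\epsilon$, the map $\Psi(s_1,\dots,s_N)=\sum_{j\ge1}\eta_j(s_j)$ is the identity plus a smooth contraction, and hence a diffeomorphism of $\mathbb R^N$. So

$$v(s)=\Big(s_0,\ \Psi^{-1}\big(\Psi(s_1,\dots,s_N)+\gamma(s_0)\big)\Big)$$

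is a diffeomorphism satisfying $\sum_{j\ge1}\eta_j(v_j(s))=\sum_{j\ge0}\eta_j(s_j)$. It carries the model to the one with the edge $\{0,b\}$ deleted. ∎
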